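\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Jl}{\underline{J}}
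\newcommand{\nuol}{\nu_{\mathrm{ol}}}
\newcommand{\step}[2]{\medskip\noindent$\bullet$ \textbf{Step #1) #2:}}

\title{An Approximate Separation Principle for\\ Quadratic Control from Bilinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear system is observed through a bilinear sensor, each input both moves the state and decides what is measured. The separation principle then fails, and it has been open how to design controllers with guaranteed stability or bounded sub-optimality. We solve both problems for the long-run average quadratic cost, in every dimension. One semidefinite program lower bounds the cost of all policies, and its solution can be rounded to a controller that switches between linear feedback and a few fixed probing inputs. When the loop gains per sample are below an explicit threshold, this controller is optimal up to a factor that depends on those gains alone. For a rapidly sampled continuous-time plant, stable or not, the factor tends to $5$, and to $2$ if the sensor is purely bilinear. For stable plants no threshold is needed, and the factor is linear in the signal-to-noise ratio. A periodic variant stabilizes every system that any policy can stabilize, with approximation ratio $\exp(\tilde{O}(1+\Lambda))$, where $\Lambda$ is the total logarithmic loop gain per sample. Unless $\mathrm{P}=\mathrm{NP}$, neither the exponent of the signal-to-noise ratio nor that of $\Lambda$ can be lowered.
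\end{abstract}

\section{Introduction}\label{sec:intro}

Linear-quadratic Gaussian (LQG) control is tractable because the quality of the state estimate does not depend on the inputs. Once it does, the controller must trade regulation against information. This is the dual control problem \citep{feldbaum,barshalom}. Linear dynamics with bilinear observations are among its simplest instances, since the posterior is still Gaussian and the Kalman filter still computes it.

Even here, little is known about control design. \citet{sattar25} show that the LQG controller can locally maximize the cost and that the optimal policy is nonlinear. \citet{cao26} propose a belief-space model predictive controller, \texttt{B-MPC}, which performs well in experiments but has no closed-loop guarantee. \citet{maynard26} quantify the gaps between open-loop, certainty-equivalent, and optimal control for scalar systems, and leave higher dimensions to future work. In their tutorial, \citet[\S6.5]{sattar26} pose the design of stabilizing controllers, and beyond that of controllers with bounded sub-optimality, as an open question.

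We answer this question. Our main finding is that separation survives in an approximate form. One can design a probing signal by convex programming, design the feedback as for the linear-quadratic regulator (LQR), and divide time between the two. Table~\ref{tab:summary} bounds the loss relative to the best of \emph{all} policies, including nonlinear, randomized, and history-dependent ones. To our knowledge, these are the first approximation guarantees for this problem in arbitrary dimension.

\begin{table}[ht]
\centering
\caption{Guaranteed ratio of achieved cost to optimal cost. The parameters are defined in \eqref{eq:params}: $\kappa\ge1$ is the return difference of the LQR, $\nu$ and $\nuol$ are signal-to-noise ratios per sample, $\Lambda$ is the logarithmic loop gain, and $\tau$ is a time constant.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
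\textbf{System class} & \textbf{Ratio} & \textbf{Result}\\
\midrule
$\kappa\nu<1$ & $(4\kappa+1)/(1-\kappa\nu)^2$ & Theorem~\ref{thm:constant}(a)\\
Sampling period $h\to0$ & $5+O(h)$; $2+O(\sqrt h)$ if $C_0=0$ & Corollary~\ref{cor:fast}\\
Stable plant & $4\kappa(1+\nuol)+1$ & Theorem~\ref{thm:constant}(c)\\
Every stabilizable system & $\exp\big(O(\bar\Lambda\log(2d_x\tau\bar\Lambda))\big)$, $\bar\Lambda=1\vee\Lambda$ & Theorem~\ref{thm:general}\\
\midrule
NP-hard, even for stable plants & $(1+\nuol)^{1-\varepsilon}$ or $\exp(\Lambda^{1-\varepsilon})$ & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the Euclidean or spectral norm, and $\rho(\cdot)$ for the spectral radius. We set $\|x\|_M^2:=x^\T Mx$, $a\vee b:=\max(a,b)$, and $\log_+a:=0\vee\log a$.

\subsection{Setting}
We consider a known linear dynamical system with bilinear observations,
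\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=C(u_t)x_t+v_t,\qquad C(u):=C_0+\sum_{k=1}^{d_u}(u)_kC_k,
\tag{LDS-BO}
\end{equation}
with $x_t\in\R^{d_x}$, $u_t\in\R^{d_u}$, and $y_t\in\R^{d_y}$. The matrix obtained by stacking $C_0,\dots,C_{d_u}$ vertically is denoted by $\Ccal$. The following assumption is in force throughout.

\begin{assumption}[Noise and costs]\label{as:main}
The vectors $x_0\sim\Ncal(\hat x_0,\Sigma_0)$, $w_t\sim\Ncal(0,\Sigma_w)$, and $v_t\sim\Ncal(0,\Sigma_v)$ are independent. The covariances $\Sigma_0,\Sigma_w,\Sigma_v$ and the cost matrices $Q,Q_T,R$ are positive definite, and $Q_T$ does not vary with the horizon.
\end{assumption}

Let $\Ical_t$ consist of $u_0,y_0,\dots,u_{t-1},y_{t-1}$ and an independent random seed. A policy $\pi$ chooses $u_t$ as a measurable function of $\Ical_t$. Its cost over horizon $T$ is
\begin{equation}\label{eq:cost}
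J_T(\pi):=\E\Big[x_T^\T Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t^\T Qx_t+u_t^\T Ru_t\big)\Big].\tag{BO-LQG}
\end{equation}
We compare the average cost of a policy with the optimal one:
\[
J(\pi):=\limsup_{T\to\infty}\frac{J_T(\pi)}{T},\qquad J^\star:=\liminf_{T\to\infty}\ \inf_{\pi'}\frac{J_T(\pi')}{T}.
\]
The benchmark may use a different policy for each horizon. We call $\pi$ \emph{stabilizing} if $\sup_t\E[\|x_t\|^2+\|u_t\|^2]<\infty$.

\subsection{Overview}
In \S\ref{sec:lower} we derive a convex lower bound on $J^\star$. We round it to a stationary controller in \S\ref{sec:constant} and to a periodic controller in \S\ref{sec:general}. In \S\ref{sec:hard} we prove computational lower bounds. Each of these sections ends with notes on earlier work, and the proofs are in the appendices.

\section{A Convex Lower Bound for All Policies}\label{sec:lower}

In this section, we recall the two Riccati equations of the problem and use them to relax \eqref{eq:cost} to a semidefinite program.

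\subsection{Filtering and Regulation}
Let $\tilde u:=[1~~u^\T]^\T$. For a symmetric matrix $Z$ indexed by $0,\dots,d_u$, define
\[
\Mcal(Z):=\sum_{k,l=0}^{d_u}Z_{kl}\,C_k^\T\Sigma_v^{-1}C_l,\qquad M(u):=\Mcal(\tilde u\tilde u^\T)=C(u)^\T\Sigma_v^{-1}C(u).
\]
The map $\Mcal$ is linear and preserves positive semidefiniteness. Under any policy, the law of $x_t$ given $\Ical_t$ is $\Ncal(\hat x_t,\Sigma_t)$, and the Kalman filter computes the \emph{belief} $b_t:=(\hat x_t,\Sigma_t)$ \citep[Lemma~6.1]{sattar26}. The covariance obeys
\begin{equation}\label{eq:ric}
\Sigma_{t+1}=\Ric(\Sigma_t,M(u_t)),\qquad \Ric(\Sigma,M):=A(\Sigma^{-1}+M)^{-1}A^\T+\Sigma_w .
\end{equation}
The expected stage cost at a belief $b=(\hat x,\Sigma)$ is $\ell(b,u):=\|\hat x\|_Q^2+\tr(Q\Sigma)+\|u\|_R^2$.

Suppose that $(A,B)$ is stabilizable. Let $K\succ0$ solve $K=A^\T(K^{-1}+BR^{-1}B^\T)^{-1}A+Q$, and put
\[
H:=R+B^\T KB,\qquad L:=-H^{-1}B^\T KA,\qquad P:=L^\T HL.
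\]
Then $\rho(A+BL)<1$ and $\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_K^2=\|x\|_K^2+\|u-Lx\|_H^2$ \citep{bertsekas}. Let $\Phi(b):=\|\hat x\|_K^2+\tr(K\Sigma)$, and let $b^+$ be the belief that follows $b$. Taking conditional expectations in the last identity gives
\begin{equation}\label{eq:square}
\ell(b,u)+\E[\Phi(b^+)\mid b,u]-\Phi(b)=\tr(K\Sigma_w)+\tr(P\Sigma)+\|u-L\hat x\|_H^2 .
\end{equation}

\subsection{The Relaxation}
The information $M(u)$ and the input cost are both linear in $\tilde u\tilde u^\T$. We replace this matrix by its average $Z$, and we allow the filter to receive the information $\Mcal(Z)$ at every step:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\Jl:=\min_{\gamma,\,Z,\,\Sigma\succ0}\ \gamma\quad\text{s.t.}\quad
&Z=\begin{bmatrix}1&\mu^\T\\ \mu&U\end{bmatrix}\succeq0,\qquad \Ric(\Sigma,\Mcal(Z))\preceq\Sigma,\\
&\tr(K\Sigma_w)+\tr(P\Sigma)\le\gamma,\qquad \tr(Q\Sigma)+\tr(RU)\le\gamma .
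\end{aligned}\tag{SDP}
\end{equation}
This is a semidefinite program in the variable $\Omega=\Sigma^{-1}$. By the Woodbury identity and a Schur complement, for $\Omega,\Omega'\succ0$ and $M\succeq0$ the inequality $\Ric(\Omega^{-1},M)\preceq(\Omega')^{-1}$ is equivalent to
\begin{equation}\label{eq:lmi}
\Lcal(\Omega,\Omega',M):=\begin{bmatrix}\Omega+M+A^\T\Sigma_w^{-1}A&A^\T\Sigma_w^{-1}\\ \Sigma_w^{-1}A&\Sigma_w^{-1}-\Omega'\end{bmatrix}\succeq0 .
\end{equation}
The trace constraints can be imposed on a slack variable $S$ with $\left[\begin{smallmatrix}S&I\\I&\Omega\end{smallmatrix}\right]\succeq0$. We set $\Jl=\infty$ if the program is infeasible.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose $(A,B)$ is stabilizable. Then $\Jl\le J^\star$. Moreover, \eqref{eq:sdp} is feasible if and only if $(A,\Ccal)$ is detectable. In that case it has a minimizer $(\bar Z,\bar\Sigma)$ with $\Ric(\bar\Sigma,\Mcal(\bar Z))=\bar\Sigma$.
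\end{theorem}

The proof is given in Appendix~\ref{app:lower}. From now on we fix such a minimizer, write $\bar\mu,\bar U$ for the blocks of $\bar Z$, and let $\bar M:=\Mcal(\bar Z)$. Our guarantees use the following dimensionless and computable quantities:
\begin{equation}\label{eq:params}
\begin{gathered}
\kappa:=\|R^{-1/2}HR^{-1/2}\|,\qquad \nu:=\tr(\bar\Sigma\bar M),\qquad \nuol:=\tr(\Gamma\bar M),\\
\Lambda:=\log\det(R^{-1}H)+\log\det(I+\bar\Sigma\bar M),\qquad
\tau:=\min\{s: K\preceq sQ,\ \bar\Sigma\preceq s\Sigma_w\}.
\end{gathered}
\end{equation}
Here $\Gamma=A\Gamma A^\T+\Sigma_w$ is the open-loop state covariance, and $\nuol$ is defined only when $\rho(A)<1$. The numbers $\kappa-1$ and $\nu$ measure how much the regulator and the relaxed filter accomplish in one sample. Note that $\kappa,\tau\ge1$ and $\kappa(1+\nu)\le e^\Lambda$.

\subsection{Notes}
The idea of averaging the filter in information form comes from sensor scheduling. \citet{mourikis} use a related semidefinite program, and \citet{leny} prove that it is a lower bound which fast switching approaches in continuous time. In that literature the sensor is selected by a variable separate from the control input. The sensing and control problems then decouple exactly \citep{meier,tzoumas}. In \eqref{eq:sys} they do not, because probing disturbs the state and feedback can blind the sensor.

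\section{Control Within a Constant Factor}\label{sec:constant}

We now turn the solution of \eqref{eq:sdp} into a controller. There are two obstacles. First, no single input need provide the information $\bar M$. Second, adding a probe to the feedback may not help, since the feedback can mix large unknown components of the state into the measurement. We therefore let each step either probe or regulate.

\subsection{A Lyapunov Function in Belief Space}
The probes come from the following decomposition.

\begin{lemma}[Probes of equal strength]\label{lem:probe}
For every $S\succ0$, one can compute a random input $p'$ with at most $d_u+1$ values such that
\[
\E[M(p')]=\bar M,\qquad \E\|p'\|_R^2\le\Jl,\qquad \tr(SM(p'))=\tr(S\bar M)\ \text{ almost surely.}
\]
\end{lemma}

The design has three parameters, whose values are given in Theorem~\ref{thm:constant}: a probing rate $\theta\in[0,1/\kappa)$, a covariance inflation $\beta\ge1$, and a probing power $g>0$. Let $S\succ0$ solve $\Ric(S,\bar M/\beta)=S$. Take $p'$ from Lemma~\ref{lem:probe}, and put $p:=\sqrt g\,p'$ and $\bar p:=\E[p]$. Let $\epsilon\sim\mathrm{Bernoulli}(\theta)$ be independent of $p$, and let $F:=A(I+\epsilon SM(p))^{-1}$. Define $Y$ and $z$ by the linear equations
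\begin{equation}\label{eq:Yz}
Y=P+\E[F^\T YF],\qquad z^\T K(A+BL-I)=\kappa\theta\,\bar p^\T RL .
\end{equation}
Our Lyapunov function and our set of candidate inputs are
\[
V(b):=\frac{\|\hat x+z\|_K^2+\tr((K+Y)\Sigma)}{1-\kappa\theta},\qquad
\Ucal(b):=\operatorname{supp}(p)\cup\Big\{\frac{L\hat x-\theta\bar p}{1-\theta}\Big\}.
\]
The one-step look-ahead cost $f(b,u):=\ell(b,u)+\E[V(b^+)\mid b,u]$ has the closed form
\[
f(b,u)=\ell(b,u)+\frac{\|A\hat x+Bu+z\|_K^2+\tr\big(K(A\Sigma A^\T+\Sigma_w)\big)+\tr\big(Y\Ric(\Sigma,M(u))\big)}{1-\kappa\theta}.
\]

\begin{algorithm}[ht]
\caption{Stationary probe-or-regulate control}\label{alg:stat}
\begin{algorithmic}[1]
\State Solve \eqref{eq:sdp}, and compute $S$, $p$, $Y$, and $z$.
\For{$t=0,1,2,\dots$}
\State Apply an input $u_t$ that minimizes $f(b_t,\cdot)$ over the at most $d_u+2$ points of $\Ucal(b_t)$.
\State Observe $y_t$ and compute $b_{t+1}$ with the Kalman filter.
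\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximate separation principle]\label{thm:constant}
Suppose $(A,B)$ is stabilizable and $(A,\Ccal)$ is detectable. Let $\eta:=\sqrt{\kappa\nu}$, and choose any row of the following table whose hypothesis holds.\footnote{If $\nu=0$ in row (b), use $\theta=0$ and $\beta=g=1$ instead.}
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{@{}llcccc@{}}
\toprule
&\textup{Hypothesis}&$\theta$&$\beta$&$g$&\textup{Ratio} $\alpha$\\
\midrule
\textup{(a)}&$\kappa\nu<1$&$\dfrac{1+\kappa\nu}{2\kappa}$&$\dfrac{2\kappa}{1-\kappa\nu}$&$1$&$\dfrac{4\kappa+1}{(1-\kappa\nu)^2}$\\
\textup{(b)}&$\kappa\nu<1$, $C_0=0$&$\dfrac{\eta}{\kappa}$&$\sqrt{\dfrac{\kappa}{1-\eta}}$&$\dfrac\beta\eta$&$\dfrac{2\sqrt\kappa}{(1-\eta)^{3/2}}$\\
\textup{(c)}&$\rho(A)<1$&$\dfrac1{2\kappa}$&$2\kappa(1+\nuol)$&$1$&$4\kappa(1+\nuol)+1$\\
\bottomrule
\end{tabular}
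\end{center}
Then $S$, $Y\succeq0$, and $z$ exist and are unique. At every belief $b$, some $u\in\Ucal(b)$ satisfies
\begin{equation}\label{eq:bellman}
f(b,u)\le V(b)+\alpha\Jl .
\end{equation}
Every policy $\pi$ whose inputs always satisfy \eqref{eq:bellman}, and in particular Algorithm~\ref{alg:stat}, is stabilizing and obeys
\[
\E\sum_{t=0}^{T-1}\big(x_t^\T Qx_t+u_t^\T Ru_t\big)\le\alpha\Jl\,T+V(b_0)\quad\text{for all }T,\qquad J(\pi)\le\alpha J^\star .
\]
\end{theorem}

The proofs of Lemma~\ref{lem:probe} and Theorem~\ref{thm:constant} are in Appendix~\ref{app:constant}. They analyze a random candidate which is a probe with probability $\theta$ and has mean $L\hat x$. The filter keeps up when $\theta>\nu$, and the regulator tolerates the interruptions when $\theta<1/\kappa$. This explains the threshold $\kappa\nu<1$, which holds whenever $\Lambda<\log2$.

\begin{remark}[Safeguarding \texttt{B-MPC}]
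Condition \eqref{eq:bellman} can be checked online. One may apply the input proposed by any heuristic, such as \texttt{B-MPC}, whenever it passes this check, and apply the best point of $\Ucal(b_t)$ otherwise. The combined controller has all the guarantees of Theorem~\ref{thm:constant}.
\end{remark}

\subsection{Rapidly Sampled Systems}
Any stabilizable and detectable continuous-time plant falls below the threshold once it is sampled fast enough.

\begin{corollary}[Universal constants]\label{cor:fast}
Let $A=I+hA_c$, $B=hB_c$, $\Sigma_w=h\Sigma_w^c$, and $\Sigma_v=\Sigma_v^c/h$, where only $h>0$ varies. Suppose that $(A_c,B_c)$ is stabilizable and $(A_c,\Ccal)$ is detectable in the continuous-time sense. As $h\to0$, Algorithm~\ref{alg:stat} achieves
\[
J(\pi)\le(5+O(h))\,J^\star,\qquad\text{and}\qquad J(\pi)\le\big(2+O(\sqrt h)\big)J^\star\quad\text{if }C_0=0 .
\]
\end{corollary}

The proof is in Appendix~\ref{app:constant}. The plant enters only through the vanishing terms. The next example shows that the dual effect remains essential when $\kappa\nu$ is small.

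\begin{example}[A system on which LQG fails]
Following \citet[Example~6.1]{sattar26}, take $A=1$, $B=[0~~1]$, $C(u)=(u)_1$, $Q=1$, and $R=I$. Let $\Sigma_v=1$ and $\Sigma_w=\sigma^2$. The LQG controller never uses the first input, so its average cost is infinite. Here $K=(1+\sqrt5)/2$, $\kappa=K^2$, and $P=1$. The Riccati constraint in \eqref{eq:sdp} reads $\Sigma\ge\sigma^2/2+\sqrt{\sigma^4/4+\sigma^2/U_{11}}$. As $\sigma\to0$, we get $\Jl=\Theta(\sigma^{2/3})$ and $\nu\le\Jl^2\to0$. Hence $J^\star=\Theta(\sigma^{2/3})$, and Algorithm~\ref{alg:stat} is within a factor $1+\sqrt5+o(1)$ of it.
\end{example}

\subsection{Notes}
Constant-factor optimality has been a productive goal in decentralized control, notably for Witsenhausen's counterexample \citep{grover}. Controllers that must choose between measuring and acting are studied by \citet{imer}, where the choice is a constraint of the problem. For us it is a rounding device. Bounding an expected covariance through concavity of the Riccati map is due to \citet{sinopoli} and \citet{gupta}, and the condition $\theta<1/\kappa$ resembles the packet-loss thresholds of \citet{elia}. Lemma~\ref{lem:probe} is an application of the rank-one decomposition of \citet{sturm}.

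\section{Control of Every Stabilizable System}\label{sec:general}

Above the threshold, independent coin flips can leave an unstable mode unobserved or unregulated for so long that the expected cost is infinite. In this section, we show that a small \emph{fractional} moment nevertheless stays bounded. This is enough to find one good finite schedule, which we then repeat.

\subsection{Fractional Moments of Random Riccati Recursions}
Let $\bar\Lambda:=1\vee\Lambda$ and $q:=1/(100\bar\Lambda)$. We state the key lemma for a generic Riccati recursion, since it will be applied both to the filter and to the regulator.

\begin{lemma}[Fractional drift]\label{lem:drift}
Let $A_\circ$, $W\succ0$, $M_\circ\succeq0$, and $X_\circ\succ0$ be $d\times d$ matrices with
\[
X_\circ=A_\circ(X_\circ^{-1}+M_\circ)^{-1}A_\circ^\T+W\preceq\tau W,\qquad\log\det(I+X_\circ M_\circ)\le\bar\Lambda .
\]
Let $M\succeq0$ be a random matrix such that, for each fixed $X\succ0$,
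\begin{equation}\label{eq:smallball}
\PP\Big(\tr(XM)\ge\tfrac12\tr(XM_\circ)\ \text{ and }\ \tr(X_\circ M)\le24\tr(X_\circ M_\circ)\Big)\ge\frac1{48}.
\end{equation}
Define $\Psi(X):=\tr\big[(X_\circ^{-1/2}XX_\circ^{-1/2})^q\big]$. Then, for all $X\succ0$,
\[
\E\,\Psi\big(A_\circ(X^{-1}+M)^{-1}A_\circ^\T+W\big)\le(1-q/\tau)\,\Psi(X)+2d .
\]
\end{lemma}

The matrix $M$ may vanish most of the time, and its rank may be far below that of $M_\circ$.

\subsection{A Periodic Controller}
Define the period $N$ and two levels $\beta_0\le\beta_1$ by
\begin{equation}\label{eq:levels}
N:=\lceil(\tau/q)\log(16d_x)\rceil,\qquad\beta_0^q:=32d_x\tau/q,\qquad\beta_1^q:=16Nd_x\beta_0^q .
\end{equation}

\begin{algorithm}[ht]
\caption{Periodic probe-or-regulate control}\label{alg:per}
\begin{algorithmic}[1]
\Repeat
\State Draw independent $\epsilon_j\sim\mathrm{Bernoulli}(1/2)$ and $p_j\sim\Ncal(\bar\mu,\bar U-\bar\mu\bar\mu^\T)$ for $0\le j<N$.
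\State Set $S_0=\beta_0\bar\Sigma$ and $S_{j+1}=\Ric(S_j,\epsilon_jM(p_j))$.
\State Set $K_N=\beta_0K$ and $K_j=A^\T\big(K_{j+1}^{-1}+(1-\epsilon_j)BR^{-1}B^\T\big)^{-1}A+Q$.
\Until{the schedule satisfies \eqref{eq:accept}}
\For{$t=0,1,2,\dots$, with $j=t\bmod N$}
\State If $\epsilon_j=1$, apply $u_t=p_j$. Otherwise apply $u_t=-(R+B^\T K_{j+1}B)^{-1}B^\T K_{j+1}A\hat x_t$.
\State Observe $y_t$ and compute $b_{t+1}$ with the Kalman filter.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:per} searches offline for a schedule such that
\begin{equation}\label{eq:accept}
S_N\preceq S_0,\quad K_0\preceq K_N,\quad S_j\preceq\beta_1\bar\Sigma\ \text{ and }\ K_j\preceq\beta_1K\ \text{ for all }j,\quad\sum_{j<N}\epsilon_j\|p_j\|_R^2\le2N\Jl .
\end{equation}

\begin{theorem}[Bounded sub-optimality]\label{thm:general}
Suppose $(A,B)$ is stabilizable and $(A,\Ccal)$ is detectable. Each trial of Algorithm~\ref{alg:per} satisfies \eqref{eq:accept} with probability at least $1/4$. Every accepted schedule gives a stabilizing policy $\pi$ with
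\[
J(\pi)\le18\beta_1^2\kappa\tau\,\Jl\le(2d_x\tau\bar\Lambda)^{c_0\bar\Lambda}J^\star ,
\]
where $c_0$ is a universal constant.
\end{theorem}

One trial costs a number of arithmetic operations that is polynomial in the dimensions, $\tau$, and $\Lambda$. When $\Lambda$ is bounded, the ratio is polynomial in $d_x$ and $\tau$. The theorem also settles which systems can be stabilized.

\begin{corollary}[Stabilizability]\label{cor:stab}
The following are equivalent: \textup{(i)} some policy is stabilizing; \textup{(ii)} $J^\star<\infty$; \textup{(iii)} $(A,B)$ is stabilizable and $(A,\Ccal)$ is detectable.
\end{corollary}

In particular, $(A,C(u))$ need not be detectable for any fixed $u$. The results of this section are proved in Appendix~\ref{app:general}.

\subsection{Notes}
\citet{sattar25} give sufficient conditions under which the filter covariance is bounded. Spectral potentials for selecting among semidefinite matrices go back to \citet{bss}, and \citet{siami} use sparsification to schedule sensors and actuators with guarantees on Gramian and Hankel measures. Lemma~\ref{lem:drift} instead controls a causal recursion with process noise. We verify \eqref{eq:smallball} by a fourth-moment bound and the Paley--Zygmund inequality, a route that \citet[\S4]{sattar26} also point out for persistence of excitation.

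\section{Computational Limits}\label{sec:hard}

Theorems~\ref{thm:constant} and~\ref{thm:general} produce certified upper bounds on $J^\star$. We now show that no efficient certificate can have a substantially better dependence on $\nuol$ or $\Lambda$.

\subsection{Hardness of Approximation}
\begin{theorem}[Optimality of the exponents]\label{thm:hard}
Fix $\varepsilon\in(0,1)$ and $c>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can compute, for all rational instances with nilpotent $A$, a number $\widehat J$ such that
\[
J^\star\le\widehat J\le(2d_x\kappa\tau)^c\,\Big((1+\nuol)^{1-\varepsilon}\vee\exp(\Lambda^{1-\varepsilon})\Big)\,J^\star .
\]
\end{theorem}

The proof is in Appendix~\ref{app:hard}. In the hard instances, the relevant state is hidden behind strong noise unless the input encodes a solution of a satisfiability problem.

\subsection{Notes}
\citet{ye} prove that selecting a subset of sensors for a Kalman filter admits no constant-factor approximation, also by hiding one state behind others. In our reduction the inputs are real and unconstrained, and the gap is measured against $\nuol$ and $\Lambda$.

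\section{Conclusion}
Linear systems with bilinear observations can be stabilized under the two classical rank conditions. In a broad regime, one semidefinite program also controls them to within a constant factor of the optimum. The exact separation principle fails, but its failure has a bounded price.

\paragraph{Open Questions:}
We do not know whether the constants $2$ and $5$, or the dependence on $\kappa$, are the best possible. The ratio in Theorem~\ref{thm:general} depends on $d_x$ and $\tau$, and it would be interesting to replace it by $\exp(O(\bar\Lambda))$. Finally, our results assume a known model. Combining them with system identification is a natural route to end-to-end guarantees against the optimal dual policy.

\appendix

\section{Proof of the Lower Bound}\label{app:lower}

We begin with standard properties of the Riccati map, which are used in all the appendices.

\begin{lemma}[Riccati map]\label{lem:ric}
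The map $\Ric$ is nondecreasing in its first argument and nonincreasing in its second. For $S,X\succ0$ and $M\succeq0$, the following hold.
\begin{enumerate}
\item[\textup{(i)}] For $c\ge1$, $\Ric(cS,M)\preceq\Ric(cS,M/c)=c\,\Ric(S,M)-(c-1)\Sigma_w$.
\item[\textup{(ii)}] If $\Ric(S,M)\preceq S$, then $\Ric(\cdot,M)$ has a unique fixed point, and this fixed point is $\preceq S$.
\item[\textup{(iii)}] With $F=A(I+SM)^{-1}$, we have $\Ric(X,M)\preceq\Ric(S,M)+F(X-S)F^\T$ and $FSF^\T\preceq\Ric(S,M)-\Sigma_w$.
\item[\textup{(iv)}] $S-SMS\preceq(S^{-1}+M)^{-1}\preceq S-SMS/(1+\tr(SM))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity and (i) follow from \eqref{eq:ric}. In (ii), the iterates starting from $S$ decrease and stay above $\Sigma_w$, so they converge to a fixed point. Given fixed points $S_1,S_2$, let $c\ge1$ be minimal with $S_1\preceq cS_2$. By (i), $S_1\preceq cS_2-(c-1)\Sigma_w$, which forces $c=1$. By symmetry, $S_1=S_2$.

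For (iii), write $M=D^\T D$. Completing the square shows that, for every gain $G$,
\begin{equation}\label{eq:gain}
\Ric(X,M)\preceq(A-GD)X(A-GD)^\T+GG^\T+\Sigma_w .
\end{equation}
For $G=ASD^\T(I+DSD^\T)^{-1}$, we have $A-GD=F$, and equality holds at $X=S$. This gives both claims. For (iv), apply $1-x\le(1+x)^{-1}\le1-x/(1+s)$, valid for $0\le x\le s$, to the eigenvalues of $S^{1/2}MS^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
To prove $\Jl\le J^\star$, we may assume $J^\star<\infty$. Take horizons $T\to\infty$ and policies $\pi_T$ with $J_T(\pi_T)/T\to J^\star$.

\step{1}{Averaging} Some $N\in\{T-\lceil\sqrt T\rceil,\dots,T-1\}$ satisfies $\E\|x_N\|_Q^2\le J_T(\pi_T)/\sqrt T$. For this $N$, we have $\E\Phi(b_N)=\E\|x_N\|_K^2=O(\sqrt T)$. Define
\[
Z_T:=\frac1N\sum_{t<N}\E[\tilde u_t\tilde u_t^\T],\quad S_T:=\frac1N\sum_{t<N}\E[\Sigma_t],\quad\Omega_T:=\frac1N\sum_{t<N}\E[\Sigma_t^{-1}],\quad\Omega_T':=\frac1N\sum_{t<N}\E[\Sigma_{t+1}^{-1}],
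\]
and let $U_T$ be the lower right block of $Z_T$. The definition of $\ell$, and the sum of \eqref{eq:square} over $t<N$, give respectively
\begin{equation}\label{eq:avg}
\tr(QS_T)+\tr(RU_T)\le J^\star+o(1),\qquad\tr(K\Sigma_w)+\tr(PS_T)\le J^\star+o(1).
\end{equation}
On every sample path, $\Lcal(\Sigma_t^{-1},\Sigma_{t+1}^{-1},M(u_t))\succeq0$ and $\left[\begin{smallmatrix}\Sigma_t&I\\I&\Sigma_t^{-1}\end{smallmatrix}\right]\succeq0$. These inequalities are affine in the matrices being averaged. Hence $\Lcal(\Omega_T,\Omega_T',\Mcal(Z_T))\succeq0$ and $\left[\begin{smallmatrix}S_T&I\\I&\Omega_T\end{smallmatrix}\right]\succeq0$, however $u_t$ and $\Sigma_t$ are correlated.

\step{2}{Passing to the limit} Since $\Sigma_t^{-1}\preceq\Sigma_0^{-1}+\Sigma_w^{-1}$, the matrices $\Omega_T$ are bounded and $\Omega_T'-\Omega_T\to0$. The matrices $S_T$ and $Z_T$ are bounded by \eqref{eq:avg}. Let $(Z,S,\Omega)$ be a subsequential limit. Then $\Omega\succ0$, $\Omega^{-1}\preceq S$, and $\Lcal(\Omega,\Omega,\Mcal(Z))\succeq0$. By \eqref{eq:lmi} and \eqref{eq:avg}, the point $(J^\star,Z,\Omega^{-1})$ is feasible for \eqref{eq:sdp}. Thus $\Jl\le J^\star$.

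\step{3}{Feasibility} If $(A,\Ccal)$ is detectable, take $Z=I$. Then $\ker\Mcal(Z)=\ker\Ccal$, so the filter Riccati equation has a solution, and this solution is feasible for large $\gamma$. Conversely, let $(Z,\Sigma)$ be feasible. By Lemma~\ref{lem:ric}(iii), $F=A(I+\Sigma\Mcal(Z))^{-1}$ satisfies $F\Sigma F^\T\prec\Sigma$, so $\rho(F)<1$. If $Ae=\lambda e$ and $\Ccal e=0$ with $e\neq0$, then $Fe=\lambda e$, so $|\lambda|<1$. Hence $(A,\Ccal)$ is detectable.

Finally, the feasible points with $\gamma$ below a given level form a compact set, on which $\Sigma\succeq\Sigma_w$. So a minimizer exists. By Lemma~\ref{lem:ric}(ii), we may replace its $\Sigma$ by the fixed point.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:constant}}\label{app:constant}

\subsection{Proof of Lemma~\ref{lem:probe}}
Let $G$ be the symmetric matrix of the quadratic form $\xi\mapsto\tr(S\Mcal(\xi\xi^\T))-\tr(S\bar M)(\xi)_0^2$ on $\R^{d_u+1}$. Since $\bar Z_{00}=1$, the matrix $\bar Z^{1/2}G\bar Z^{1/2}$ has trace zero. It therefore has zero diagonal in some orthonormal basis $e_0,\dots,e_{d_u}$. To construct the basis, choose a unit vector on which its quadratic form vanishes, in the span of two extreme eigenvectors, and recurse on the orthogonal complement.

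The vectors $\xi_i:=\bar Z^{1/2}e_i$ satisfy $\sum_i\xi_i\xi_i^\T=\bar Z$ and $\xi_i^\T G\xi_i=0$. Let $\tilde p'=\xi_i/(\xi_i)_0$ with probability $(\xi_i)_0^2$. These probabilities sum to $\bar Z_{00}=1$, and $\xi_i^\T G\xi_i=0$ gives $\tr(SM(p'))=\tr(S\bar M)$. If $(\xi_i)_0=0$, the same equation gives $\Mcal(\xi_i\xi_i^\T)=0$. Hence $\E[M(p')]=\bar M$. Finally, $\E[\tilde p'\tilde p'^\T]\preceq\bar Z$, so $\E\|p'\|_R^2\le\tr(R\bar U)\le\Jl$. \qed

\subsection{Proof of Theorem~\ref{thm:constant}}
By Lemma~\ref{lem:ric}(i), $\Ric(\beta\bar\Sigma,\bar M/\beta)\preceq\beta\bar\Sigma$. By Lemma~\ref{lem:ric}(ii), $S$ exists, is unique, and satisfies $S\preceq\beta\bar\Sigma$. If $\rho(A)<1$, then $\Ric(\Gamma,\bar M/\beta)\preceq\Gamma$, and so $S\preceq\Gamma$ as well. The vector $z$ exists and is unique because $\rho(A+BL)<1$.

\step{1}{Random probing sustains the covariance $S$} We claim that
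\begin{equation}\label{eq:sustain}
\E\,\Ric(S,\epsilon M(p))\preceq S .
\end{equation}
If $\nu=0$, then $\bar M=0$ and the claim is immediate. Otherwise, let $s:=\tr(S\bar M)$. We have $s\le\beta\nu$, and in row (c) also $s\le\nuol$. In rows (a) and (b), $g\beta(\theta-\nu)=1$. In row (c), $g(\beta\theta-\nuol)=1$. In all rows, therefore, $g(\beta\theta-s)\ge1$, which is the same as $\theta g/(1+gs)\ge1/\beta$.

We also have $M(p)=gM(p')$, because either $g=1$ or $C_0=0$. Lemma~\ref{lem:probe} and the two inequalities of Lemma~\ref{lem:ric}(iv) now give
\[
\E(S^{-1}+\epsilon M(p))^{-1}\preceq S-\frac{\theta g}{1+gs}\,S\bar MS\preceq S-\frac1\beta S\bar MS\preceq(S^{-1}+\bar M/\beta)^{-1}.
\]
Since $\Ric(S,\bar M/\beta)=S$, this proves \eqref{eq:sustain}.

Let $\Tcal(X):=\E[FXF^\T]$. By \eqref{eq:sustain} and Lemma~\ref{lem:ric}(iii), $\Tcal(S)\preceq S-\Sigma_w$. As $\Tcal$ preserves the semidefinite order, its powers decay geometrically. Hence $Y=\sum_{k\ge0}(\Tcal^*)^k(P)\succeq0$ is the unique solution of its equation in \eqref{eq:Yz}.

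\step{2}{Drift of the covariance} Fix $b=(\hat x,\Sigma)$ and let $a:=L\hat x$. Define a random point $u$ of $\Ucal(b)$ by $u=p$ if $\epsilon=1$, and $u=(a-\theta\bar p)/(1-\theta)$ otherwise. Then $\E[u]=a$. In Steps 2 to 4, expectations are over $u$ and the next observation. Since $M(u)\succeq\epsilon M(p)$, Lemma~\ref{lem:ric}(iii) and \eqref{eq:sustain} yield $\E[\Sigma^+]\preceq S+\Tcal(\Sigma-S)$. Using $\Tcal^*(Y)=Y-P$, we obtain
\begin{equation}\label{eq:dcov}
\E\tr(Y\Sigma^+)-\tr(Y\Sigma)\le\tr(PS)-\tr(P\Sigma).
\end{equation}

\step{3}{The price of interrupting the feedback} By the definition of $u$ and the bound $\|\bar p\|_R^2\le\E\|p\|_R^2$,
\[
(1-\theta)\E\|u\|_R^2=\theta(1-\theta)\E\|p\|_R^2+\|a-\theta\bar p\|_R^2\le\theta\,\E\|p\|_R^2+\|a\|_R^2-2\theta\bar p^\T Ra .
\]
We have $H\preceq\kappa R$, $\|u\|_R^2\le\ell(b,u)$, and $\E\|p\|_R^2\le g\Jl$. Therefore
\begin{equation}\label{eq:dvar}
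\E\|u-a\|_H^2\le\kappa\big(\E\|u\|_R^2-\|a\|_R^2\big)\le\kappa\theta\big(\E\ell(b,u)+g\Jl-2\bar p^\T Ra\big).
\end{equation}
The vector $z$ is chosen to cancel the last term. Indeed, $\E[\hat x^+]=(A+BL)\hat x$, so \eqref{eq:Yz} gives
\begin{equation}\label{eq:dlin}
\E[2z^\T K\hat x^+]-2z^\T K\hat x=2\kappa\theta\,\bar p^\T Ra .
\end{equation}

\step{4}{Combining the drifts} Observe that $(1-\kappa\theta)V(b)=\Phi(b)+\tr(Y\Sigma)+2z^\T K\hat x+\|z\|_K^2$. Take the expectation of \eqref{eq:square} over $u$, and add \eqref{eq:dcov} and \eqref{eq:dlin}. With \eqref{eq:dvar}, this gives
\[
(1-\kappa\theta)\big(\E f(b,u)-V(b)\big)\le\tr(K\Sigma_w)+\tr(PS)+\kappa\theta g\Jl\le(\beta+\kappa\theta g)\Jl ,
\]
where the last step uses $S\preceq\beta\bar\Sigma$ and $\beta\ge1$. In rows (a), (b), and (c), the quotient $(\beta+\kappa\theta g)/(1-\kappa\theta)$ equals
\[
\frac{4\kappa+1-\kappa^2\nu^2}{(1-\kappa\nu)^2},\qquad\frac{2\beta}{1-\eta},\qquad 2\beta+1,
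\]
respectively, except that it equals $1$ in row (b) when $\nu=0$. In each case it is at most $\alpha$. So some point of $\Ucal(b)$ satisfies \eqref{eq:bellman}.

\step{5}{Closed-loop guarantees} If the inputs satisfy \eqref{eq:bellman}, then
\[
\E\ell(b_t,u_t)+\E V(b_{t+1})\le\E V(b_t)+\alpha\Jl .
\]
Summing and using $V\ge0$ proves the finite-horizon bound. Since $Q\succ0$, there are constants $c_1\in(0,1)$ and $c_2$ with $\ell\ge c_1V-c_2$. Hence $\E V(b_{t+1})\le(1-c_1)\E V(b_t)+c_2+\alpha\Jl$. It follows that $\E V(b_t)$ is bounded, and then so is $\E\ell(b_t,u_t)$. The policy is thus stabilizing and its terminal cost is bounded. We conclude that $J(\pi)\le\alpha\Jl\le\alpha J^\star$. \qed

\subsection{Proof of Corollary~\ref{cor:fast}}
By Theorem~\ref{thm:constant}, it suffices to show that $\kappa=1+O(h)$ and $\nu=O(h)$. We use that $\sum_{t\ge0}\|(I+hF_c)^t\|^2=O(1/h)$ for every Hurwitz matrix $F_c$.

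Choose $L_c$ with $A_c+B_cL_c$ Hurwitz. Comparing the LQR with the feedback $u=L_cx$ gives $K=O(1/h)$. Thus $B^\T KB=O(h)$ and $\kappa=1+O(h)$. Moreover, $\tr(K\Sigma_w)$ and $P=A^\T KBH^{-1}B^\T KA$ are $O(1)$.

Next, $\Mcal(I)=hD^\T D$ for a fixed matrix $D$ such that $(A_c,D)$ is detectable. Choose $G_c$ with $F_c:=A_c-G_cD$ Hurwitz. The solution of
\[
\Sigma=(I+hF_c)\Sigma(I+hF_c)^\T+h(G_cG_c^\T+\Sigma_w^c)
\]
is $O(1)$. By \eqref{eq:gain}, applied with $\sqrt hD$ and $\sqrt hG_c$, it satisfies $\Ric(\Sigma,\Mcal(I))\preceq\Sigma$. Hence $\Jl=O(1)$. The last constraint of \eqref{eq:sdp} then shows that $\bar\Sigma$ and $\bar Z$ are $O(1)$. Since $\Mcal$ is proportional to $h$, we get $\nu=O(h)$. \qed

\section{Proofs of the Results in Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:drift}}
After the change of coordinates $x\mapsto X_\circ^{-1/2}x$, we may assume that $X_\circ=I$. Then $\Psi(X)=\tr X^q$ and $\tr M_\circ\le e^{\bar\Lambda}$. Fix $X\succ0$, and set
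\[
s:=\tr(XM_\circ),\qquad X':=(X^{-1}+M)^{-1}\preceq X,\qquad D:=(I+M_\circ)^{1/2}.
\]

\step{1}{An integral representation} Let $k_q:=\sin(\pi q)/(\pi q)$ and $\psi_\lambda(X):=\log\det(I+X/\lambda)$. Integration by parts gives $x^q=q^2k_q\int_0^\infty\log(1+x/\lambda)\lambda^{q-1}d\lambda$ for $x\ge0$. Thus, for positive semidefinite arguments,
\begin{equation}\label{eq:int}
\Psi(\cdot)=q^2k_q\int_0^\infty\psi_\lambda(\cdot)\,\lambda^{q-1}d\lambda .
\end{equation}
Each $\psi_\lambda$ is monotone and subadditive on positive semidefinite matrices, and so is $\Psi$.

\step{2}{Gain from one measurement} Let $X_\lambda:=(X^{-1}+I/\lambda)^{-1}$, so that $X_\lambda\preceq X$ and $X_\lambda\preceq\lambda I$. Put $G_1:=M^{1/2}XM^{1/2}$ and $G_2:=M^{1/2}X_\lambda M^{1/2}\preceq G_1$. We have $\psi_\lambda(X)=\log\det X_\lambda^{-1}-\log\det X^{-1}$ and $\psi_\lambda(X')=\log\det(X_\lambda^{-1}+M)-\log\det(X^{-1}+M)$. Hence
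\[
\psi_\lambda(X)-\psi_\lambda(X')=\log\frac{\det(I+G_1)}{\det(I+G_2)}\ge\log\Big(1+\frac{\tr(G_1-G_2)}{1+\tr G_2}\Big)\ge\log\frac{1+\tr(XM)}{1+\lambda\tr M}.
\]
The first inequality applies $\det(I+G)\ge1+\tr G$ to $G=(I+G_2)^{-1/2}(G_1-G_2)(I+G_2)^{-1/2}\succeq0$. Let $r:=24e^{\bar\Lambda}$. The left side is nonnegative, so on the event in \eqref{eq:smallball},
\[
\psi_\lambda(X)-\psi_\lambda(X')\ge\log_+\frac{1+s/2}{1+\lambda r}\ge\log_+\frac{s}{2\lambda r}-\log\Big(1+\frac1{\lambda r}\Big).
\]
Now integrate as in \eqref{eq:int}, using $\int_0^a\log(a/\lambda)\lambda^{q-1}d\lambda=a^q/q^2$. On this event,
\[
\Psi(X)-\Psi(X')\ge k_q\big(s/(2r)\big)^q-r^{-q}\ge k_qs^q/2-1,
\]
because $(2r)^{-q}\ge e^{-1/20}$. Off the event, $\Psi(X)-\Psi(X')\ge0$. Therefore
\begin{equation}\label{eq:gainq}
\E\Psi(X')\le\Psi(X)-k_qs^q/96+1 .
\end{equation}

\step{3}{Loss from the dynamics} Let $T_\lambda:=X'(X'+\lambda I)^{-1}$, so that $T_\lambda\preceq I$ and $T_\lambda\preceq X/\lambda$. The matrix $DX'D$ has the same eigenvalues as $X'+X'^{1/2}M_\circ X'^{1/2}$. Hence
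\[
\psi_\lambda(DX'D)-\psi_\lambda(X')=\log\det\big(I+M_\circ^{1/2}T_\lambda M_\circ^{1/2}\big)\le\min\{\bar\Lambda,s/\lambda\}.
\]
Integrating, and using $q\bar\Lambda=1/100$ and $1-q\ge99/100$, we get
\begin{equation}\label{eq:lossq}
\Psi(DX'D)-\Psi(X')\le\frac{q}{1-q}\,k_q\bar\Lambda^{1-q}s^q\le k_qs^q/99 .
\end{equation}

\step{4}{Conclusion} By \eqref{eq:gainq} and \eqref{eq:lossq}, $\E\Psi(DX'D)\le\Psi(X)+1$. The matrix $F:=A_\circ D^{-1}$ satisfies $FF^\T=I-W\preceq(1-1/\tau)I$, and $W\preceq I$. By subadditivity,
\[
\Psi(A_\circ X'A_\circ^\T+W)\le\Psi(FDX'DF^\T)+\Psi(W)\le(1-1/\tau)^q\,\Psi(DX'D)+d .
\]
Taking expectations and using $(1-1/\tau)^q\le1-q/\tau$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

\step{1}{Both recursions satisfy Lemma~\ref{lem:drift}} For the regulator, take $(A_\circ,W,M_\circ,X_\circ)=(A^\T,Q,BR^{-1}B^\T,K)$ and $M=(1-\epsilon_j)M_\circ$. Then $\det(I+X_\circ M_\circ)=\det(R^{-1}H)$, and the event in \eqref{eq:smallball} has probability at least $1/2$.

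For the filter, take $(A,\Sigma_w,\bar M,\bar\Sigma)$ and $M=\epsilon_jM(p_j)$. Note that $\E[M(p_j)]=\bar M$. If $\bar M=0$, then \eqref{eq:smallball} is trivial. Otherwise, $\chi:=\tr(XM(p_j))$ is a sum of squares of Gaussian variables. Every Gaussian variable $\xi$, centered or not, satisfies $\E\xi^4\le3(\E\xi^2)^2$. Minkowski's inequality therefore gives $\E\chi^2\le3(\E\chi)^2$, and the Paley--Zygmund inequality gives $\PP(\chi\ge\frac12\E\chi)\ge1/12$. By Markov's inequality, $\PP(\tr(\bar\Sigma M(p_j))>24\nu)\le1/24$. The event in \eqref{eq:smallball} thus has probability at least $\frac12(\frac1{12}-\frac1{24})=\frac1{48}$.

\step{2}{Probability of acceptance} Consider either recursion, and let $\Psi_i$ be its potential after $i$ steps, so that $\Psi_0=d_x\beta_0^q$. Lemma~\ref{lem:drift} and \eqref{eq:levels} give
\[
\E\Psi_i\le e^{-qi/\tau}d_x\beta_0^q+2d_x\tau/q=\big(e^{-qi/\tau}d_x+1/16\big)\beta_0^q .
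\]
Hence $\E\Psi_N\le\beta_0^q/8$ and $\sum_{i=1}^N\E\Psi_i\le2Nd_x\beta_0^q=\beta_1^q/8$. Note that $\Psi(X)\le c^q$ implies $X\preceq cX_\circ$. By Markov's inequality, each recursion violates its conditions in \eqref{eq:accept} with probability at most $1/4$. The last sum in \eqref{eq:accept} has mean $N\tr(R\bar U)/2\le N\Jl/2$, so its condition also fails with probability at most $1/4$. A union bound proves the first claim.

\step{3}{The true filter covariance} Fix an accepted schedule, and write $j=t\bmod N$. Suppose that $\Sigma_t\preceq cS_j$ with $c\ge1$. We have $M(u_t)\succeq\epsilon_jM(p_j)$ and $S_{j+1}\preceq\beta_1\tau\Sigma_w$. By Lemma~\ref{lem:ric}(i),
\[
\Sigma_{t+1}\preceq cS_{j+1}-(c-1)\Sigma_w\preceq\Big(1+(c-1)\Big(1-\frac1{\beta_1\tau}\Big)\Big)S_{j+1}.
\]
Since $S_N\preceq S_0$, this bound can be iterated across periods. So there is a deterministic $t_0$ such that $\Sigma_t\preceq2\beta_1\bar\Sigma$ for all $t\ge t_0$.

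\step{4}{The cost} Let $c_t:=\E[\|x_t\|_Q^2+\|u_t\|_R^2]$ and $V_t:=\E\|x_t\|_{K_j}^2$. These are finite, as $u_t$ is affine in $\hat x_t$ and $\E\|\hat x_t\|^2\le\E\|x_t\|^2$. Since $K_0\preceq K_N$, we have $V_{t+1}\le\E\|x_{t+1}\|_{K_{j+1}}^2$. We will use the bounds
\[
K_j\preceq\beta_1\tau Q,\qquad R+B^\T K_jB\preceq\beta_1\kappa R,\qquad\tr(K_j\Sigma_w)\le\beta_1\Jl,\qquad A^\T K_jA\preceq\beta_1\kappa\tau Q,
\]
valid for $0\le j\le N$. The last one holds because $(K^{-1}+BR^{-1}B^\T)^{-1}\succeq K/\kappa$, which gives $A^\T KA\preceq\kappa K$.

Let $t\ge t_0$. If $\epsilon_j=0$, completing the square as in \eqref{eq:square} produces a matrix $0\preceq P_j\preceq A^\T K_{j+1}A$ with
\[
c_t+V_{t+1}-V_t\le\tr(K_{j+1}\Sigma_w)+\E\tr(P_j\Sigma_t)\le\beta_1\Jl+2\beta_1^2\kappa\tau\tr(Q\bar\Sigma)\le3\beta_1^2\kappa\tau\Jl .
\]
If $\epsilon_j=1$, then $K_j=Q+A^\T K_{j+1}A$, and
\[
c_t+V_{t+1}-V_t\le\beta_1\Jl+\beta_1\kappa\|p_j\|_R^2+2\,\E[x_t^\T A^\T K_{j+1}Bp_j].
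\]
In this case $\|Ax\|_{K_{j+1}}^2\le\|x\|_{K_j}^2\le\beta_1\tau\|x\|_Q^2$. By the Cauchy--Schwarz inequality, the cross term is at most $c_t/2+2\beta_1^2\kappa\tau\|p_j\|_R^2$. In both cases,
\[
c_t/2+V_{t+1}-V_t\le3\beta_1^2\kappa\tau\big(\Jl+\epsilon_j\|p_j\|_R^2\big).
\]
Since $V_t\le\beta_1\tau c_t$, this shows that $V_t$ is bounded, and then so is $c_t$. Hence the policy is stabilizing. Averaging over time and using \eqref{eq:accept} gives $J(\pi)\le18\beta_1^2\kappa\tau\Jl$. Finally, $\beta_1^q=O((d_x\tau\bar\Lambda)^3)$ by \eqref{eq:levels}, while $\kappa\le e^{\bar\Lambda}$ and $\Jl\le J^\star$. This proves the second inequality. \qed

\subsection{Proof of Corollary~\ref{cor:stab}}
Clearly (i) implies (ii), and Theorem~\ref{thm:general} shows that (iii) implies (i). Assume (ii). If $(A,B)$ were not stabilizable, there would be $e\ne0$ with $e^*B=0$, $e^*A=\lambda e^*$, and $|\lambda|\ge1$. Then $\E|e^*x_t|^2\ge t\,e^*\Sigma_we$ under every policy, which gives $J^\star=\infty$. So $(A,B)$ is stabilizable. By Theorem~\ref{thm:lower}, $\Jl<\infty$ and $(A,\Ccal)$ is detectable. \qed

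\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We reduce from one-in-three satisfiability without negations, which is NP-complete \citep[Problem LO4]{garey}. An instance is a family of $k$ three-element subsets $\mathsf c$ of $\{1,\dots,m\}$. It is satisfiable if some $s\in\{0,1\}^m$ has $\sum_{i\in\mathsf c}s_i=1$ for every $\mathsf c$. Let $n:=2m+k$ and $r:=n^{\lceil2/\varepsilon\rceil}$.

\step{1}{The system} For $s\in\R^m$, define the $n\times(m+1)$ matrix $D(s)$, which is affine in $s$, by
\[
D(s)\lambda:=\Big((\lambda_i-s_i\lambda_0)_{i=1}^m,\ \big((1-s_i)\lambda_i\big)_{i=1}^m,\ \Big(\sum_{i\in\mathsf c}\lambda_i-\lambda_0\Big)_{\mathsf c}\Big),\qquad\lambda=(\lambda_0,\dots,\lambda_m).
\]
The state is $(\xi^1,\dots,\xi^r,\zeta)\in\R^{r+n}$ and the input is $(a^1,\dots,a^{r-1},s)\in\R^{r-1+m}$. With $e_0=(1,0,\dots,0)^\T\in\R^{m+1}$, let
\[
\xi^1_{t+1}=w^1_t,\qquad\xi^{i+1}_{t+1}=\xi^i_t+a^i_t+w^{i+1}_t,\qquad\zeta_{t+1}=w^\zeta_t,\qquad y_t=\xi^1_te_0+2^rD(s_t)^\T\zeta_t+v_t .
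\]
All noise coordinates are independent with unit variance, except that $w^1_t$ has variance $4^r$. We take $\hat x_0=0$, $\Sigma_0=\Sigma_w$, $Q_T=Q$, and the stage cost
\[
\sum_{i\le r}4^{i-r}(\xi^i)^2+\sum_{i<r}4^{i-r}(a^i)^2+\|\zeta\|^2+\|s\|^2 .
\]
The matrix $A$ is nilpotent, and the instance has size polynomial in $n$.

The output involves only $(\xi^1,\zeta)$, and $A$ annihilates $\zeta$. By induction, $\Sigma_t$ is diagonal, with entry $4^r$ for $\xi^1$ and entries $1$ for $\zeta$. The entry of $\Sigma_{t+1}$ for $\xi^2$ is $1+(4^{-r}+\iota(s_t))^{-1}$, where
\[
\iota(s):=e_0^\T\big(I+4^rD(s)^\T D(s)\big)^{-1}e_0=\max_{\lambda:\,\lambda_0=1}\frac1{\|\lambda\|^2+4^r\|D(s)\lambda\|^2}.
\]
This entry then moves down the chain and grows by $1$ at each step.

\step{2}{Unsatisfiable instances} Suppose that $\lambda_0=1$ and $\|D(s)\lambda\|\le1/25$. For each $i$, either $|\lambda_i|\le1/5$, or $|1-s_i|\le1/5$ and hence $|\lambda_i-1|\le6/25$. Round each $\lambda_i$ to $\{0,1\}$. Every clause sum is then within $19/25$ of $1$, so it equals $1$ and the instance is satisfiable. For an unsatisfiable instance, therefore, $\iota(s)\le625\cdot4^{-r}$ for all $s$. Under every policy and for $t\ge r$, the entry of $\Sigma_t$ for $\xi^r$ is at least $4^r/626$. Thus $J^\star\ge4^r/626$.

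\step{3}{Satisfiable instances} Let $s$ be a solution. Taking $\lambda=(1,s)$ shows that $\iota(s)\ge1/(m+1)$. Apply $s_t=s$ and $a^2_t=-\E[\xi^2_t\mid\Ical_t]$, and set the other inputs to zero. The second moments of $\xi^1$, $\xi^2$, and $a^2$ are at most $4^r+1$, and their weights are at most $4^{2-r}$. The second moments of $\xi^3,\dots,\xi^r$ are at most $m+1+r$. Hence $\Jl\le J^\star=O(r)$.

We now bound the parameters of a satisfiable instance, for any minimizer fixed as in \S\ref{sec:lower}. The matrix $K$ is diagonal. It equals $1$ on $\xi^r$ and on $\zeta$, and its other entries obey
\[
K_{ii}=4^{i-r}+\big(K_{i+1,i+1}^{-1}+4^{r-i}\big)^{-1}\le2\cdot4^{i-r}.
\]
Thus $K\preceq2Q$, $\kappa\le9$, and $\log\det(R^{-1}H)\le r\log9$.

The matrix $\bar M$ is supported on the $(\xi^1,\zeta)$ block. The iterates of $\Ric(\cdot,\bar M)$ starting from $\Sigma_w$ are constant after $r$ steps, so $\bar\Sigma$ has the diagonal form described in Step~1. Its entries increase along $\xi^2,\dots,\xi^r$, and the last one is at most $\tr(Q\bar\Sigma)\le\Jl$. Hence $\tau=O(r)$.

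Both $\Gamma$ and $\bar\Sigma$ equal $\Sigma_w$ on the $(\xi^1,\zeta)$ block. The principal submatrix of $\bar Z$ on the coordinates $(1,s)$ has trace at most $1+\Jl$. The coefficient matrices of $D(s)$ have at most $4n$ nonzero entries in total, all equal to $\pm1$. Therefore
\[
\nuol=\nu\le(1+\Jl)(1+4n)4^r=O(r^24^r),\qquad\Lambda\le r\log9+(n+1)\log(1+\nu)=O(r^{1+\varepsilon/2}).
\]

\step{4}{The gap} On a satisfiable instance, $\Lambda^{1-\varepsilon}=o(r)$. An algorithm as in the theorem therefore returns $\widehat J\le r^{O(1)}4^{(1-\varepsilon)r}$. On an unsatisfiable instance, it returns $\widehat J\ge4^r/626$. For all sufficiently large $n$ these ranges are disjoint, so the algorithm would decide satisfiability in polynomial time. \qed

\end{document}
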